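# The bias of smooth functionals of empirical measures: a short proof and a necessary correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Golyandina and Nekrutkin stated a two-part theorem on the bias of $F(\xi_n)$. Here $\xi_n$ is the empirical measure of $n$ exchangeable points in a compact metric space, and the derivatives of $F$ are jointly continuous in the weak topology. We treat both parts with one Taylor estimate. The second part (bias $o(1/n)$ when pairs are distributed as in a stratified sample) is proved as stated, with two derivatives instead of five. The first part (a $1/n$ expansion when pairs are almost independent) is false as stated. Under its hypotheses, it holds for all $F$ with three such derivatives exactly when the centred linear statistics have fourth moments $o(1/n)$. If the derivatives are only sequentially continuous, both parts fail. For that wider class we prove both, with two derivatives, under a martingale condition which independent and stratified samples satisfy.

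**Keywords and phrases:** Empirical measure, bias, weak topology, pairwise independence, stratification.

---

## 1 Introduction

A sample of random signs, taken from Pass and Spektor (2018), shows what is at stake. Let $n$ be even. With probability $1/n$, give $\zeta_1,\dots,\zeta_n$ one common fair sign. Otherwise, arrange $n/2$ plus signs and $n/2$ minus signs in uniformly random order. The sample mean $\bar\zeta$ is $\pm1$ in the first case and $0$ in the second, so

$$\mathbf E\bar\zeta^{\,2}=\mathbf E\bar\zeta^{\,4}=1/n. \tag{1}$$

By exchangeability, the second moment forces $\mathbf E\zeta_1\zeta_2=0$, so the signs are pairwise independent. For mutually independent signs, however, the fourth moment is $O(n^{-2})$. The law of a pair therefore does not determine the $1/n$ term in the bias of a nonlinear statistic.

Now let $D$ be a compact metric space. For each $n$, let $\zeta_1,\dots,\zeta_n\in D$ be exchangeable, with a common law $\mu$ not depending on $n$. Write $\mathcal P_k^{(n)}$ for the law of $k$ of these points, and put

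$$\xi_n=\frac1n\sum_{i=1}^n\delta_{\zeta_i},\qquad m_0(F)=\mathbf EF(\xi_n)-F(\mu).$$

The main theorem of Golyandina and Nekrutkin (2000), cited below as GN, is their Theorem 3.1. It makes two assertions, in which $\|\cdot\|$ is the total variation norm and $\mathbf C^k(E)$ are the smoothness classes recalled in Section 2.

The first assertion is that

$$\|\mathcal P_2^{(n)}-\mu^{\otimes2}\|=o(1/n) \tag{2}$$

implies, for $F\in\mathbf C^3(E)$,

$$m_0(F)=\frac{A(F)}{2n}+o(1/n), \tag{3}$$

where

$$A(F)=\int\partial^2F(\mu;\delta_v,\delta_v)\,\mu(dv)-\partial^2F(\mu;\mu,\mu).$$

The second is that $m_0(F)=o(1/n)$ for $F\in\mathbf C^5(E)$ whenever

$$\mathcal P_2^{(n)}=\frac{n+1}{n}\mu^{\otimes2}-\frac1n\nu_n+r_n,\qquad \nu_n\xrightarrow{w}\mathcal L(\zeta,\zeta),\qquad \|r_n\|=o(1/n). \tag{4}$$

Here $\mathcal L(\zeta)=\mu$ and the $\nu_n$ are probability measures on $D^2$.

**The first assertion is false as printed, so we cannot prove it in that form.** Take $D=\{-1,1\}$, the signs above (independent fair signs for odd $n$), and $F(\nu)=\big(\int v\,\nu(dv)\big)^4$. Then (2) holds and $A(F)=0$, but $m_0(F)=1/n$ for even $n$ by (1).

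Section 3 proves the strongest possible replacement. Under (2), the expansion (3) holds for all $F\in\mathbf C^3(E)$ if and only if

$$\mathbf E\Big(\int g\,d(\xi_n-\mu)\Big)^4=o(1/n)\quad\text{for every } g\in\mathbf C(D). \tag{5}$$

The same section proves the second assertion with no added hypothesis, already for $F\in\mathbf C^2(E)$.

The argument of GN uses two further copies of the sample, a decoupling lemma and a result on propagation of chaos. For the second assertion it is then repeated with the second derivative in place of $F$. Our proof needs none of this. Joint weak continuity bounds the Taylor remainder by finitely many linear statistics, and the second moments of these can be read off from $\mathcal P_2^{(n)}$.

Joint weak continuity is a strong requirement, and the definition in GN could also be read as asking only for continuity along sequences. Section 4 deals with this reading. Both assertions are then false, even when (5) is added. Both hold, with two derivatives, if $\xi_n$ is the end point of an $n$-step martingale of probability measures that starts at $\mu$ and has steps of norm $O(1/n)$. This covers independent samples and the stratification scheme of GN.

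Taylor expansion of statistical functionals goes back to von Mises (1947). For independent, identically distributed points in $\mathbb R^d$, Chassagneux, Szpruch and Tse (2022) expand the bias to any order under higher smoothness assumptions. The neighbourhood argument in Lemma 3.1 is the standard one for weakly continuous multilinear forms. Section 4.1 replaces one point at a time, as in Lindeberg (1922). Jourdain and Tse (2021) and Flenghi and Jourdain (2022) used this interpolation of measures, to first order, for central limit theorems; we take it to second order. Example 2 adapts the polynomial construction of Joffe (1974).

---

## 2 Weakly continuous derivatives

Let $(D,\rho)$ be a compact metric space. Let $E$ be the Banach space of finite signed Borel measures on $D$, and let $H\subset E$ be the set of probability measures. Write $\langle g,\nu\rangle=\int g\,d\nu$.

The weak topology $\mathcal F_w$ is generated by the functionals $\langle g,\cdot\rangle$, $g\in\mathbf C(D)$. A base of neighbourhoods of zero is formed by the sets $\{p\le1\}$, where

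$$p(\nu)=\max_{1\le l\le d}|\langle g_l,\nu\rangle|,\qquad d\geq1,\quad g_1,\dots,g_d\in\mathbf C(D). \tag{6}$$

In this topology $H$ is compact and metrizable.

**Definition 2.1** A functional $F:E\to\mathbb R$ belongs to $\mathbf C^k(E)$ if it is $k$ times Fréchet differentiable and, for $0\le j\le k$, the map

$$(\alpha,\nu_1,\dots,\nu_j)\mapsto\partial^jF(\alpha;\nu_1,\dots,\nu_j)$$

is continuous on $(E,\mathcal F_w)^{j+1}$. It belongs to the larger class $\mathbf C_s^k(E)$ if these maps are sequentially continuous.

The class $\mathbf C^k(E)$ is that of Definition 2.1 in GN. The next fact also appears there; we include its proof.

**Lemma 2.1** *Let $F\in\mathbf C_s^k(E)$ and $1\le j\le k$. The function $f_j(\alpha;v_1,\dots,v_j)=\partial^jF(\alpha;\delta_{v_1},\dots,\delta_{v_j})$ is continuous on $H\times D^j$, and for $\alpha\in H$*

$$\partial^jF(\alpha;\nu_1,\dots,\nu_j)=\int f_j(\alpha;\cdot)\,d(\nu_1\otimes\dots\otimes\nu_j).$$

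**Proof.** Continuity holds because $H\times D^j$ is metrizable. Choose Borel maps $T_m:D\to D$ with finite range and $\rho(T_mv,v)\le1/m$. By multilinearity, the formula holds for the images of the $\nu_i$ under $T_m$. As $m\to\infty$, the left side converges by sequential continuity and the right side by dominated convergence. ∎

---

## 3 General results

Fix $\mu\in H$ and denote the Taylor remainder by

$$R_k(\nu)=F(\mu+\nu)-\sum_{j=0}^{k-1}\frac1{j!}\,\partial^jF(\mu;\nu,\dots,\nu).$$

**Lemma 3.1** *If $F\in\mathbf C^k(E)$, $k\ge1$, there are $g_1,\dots,g_d\in\mathbf C(D)$ and a constant $C$ such that*

$$|R_k(\nu)|\le C\sum_{l=1}^d|\langle g_l,\nu\rangle|^k\qquad\text{whenever }\mu+\nu\in H.$$

**Proof.** The map $(\beta,\nu)\mapsto\partial^kF(\mu+\beta;\nu,\dots,\nu)$ is weakly continuous and vanishes at $(0,0)$. Hence, for some $p$ of the form (6), its modulus is at most $1$ when $p(\beta)\le1$ and $p(\nu)\le1$. Apply this to $\nu/t$ and let $t\downarrow p(\nu)$. We get

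$$|\partial^kF(\mu+\beta;\nu,\dots,\nu)|\le p(\nu)^k\qquad\text{if } p(\beta)\le1.$$

If $p(\nu)\le1$, Taylor's formula for $t\mapsto F(\mu+t\nu)$ on $[0,1]$ now gives $|R_k(\nu)|\le p(\nu)^k$. If $p(\nu)>1$, use that the continuous function $R_k$ is bounded on the compact set $H-\mu$. Then $|R_k(\nu)|\le C\le Cp(\nu)^k$. ∎

Let $\zeta_1,\dots,\zeta_n$ be exchangeable with common law $\mu$, and put $\Delta_n=\xi_n-\mu$. Define two measures on $D^2$ by

$$Q_n=n\,\mathbf E(\Delta_n\otimes\Delta_n),\qquad Q=\mathcal L(\zeta,\zeta)-\mu^{\otimes2}.$$

Separating the diagonal terms of $\xi_n\otimes\xi_n$ gives

$$Q_n=Q+(n-1)\big(\mathcal P_2^{(n)}-\mu^{\otimes2}\big).$$

Consequently

$$Q_n\xrightarrow{w}Q\ \text{ under (2)},\qquad Q_n\xrightarrow{w}0\ \text{ under (4)}. \tag{7}$$

By Lemma 2.1, $A(F)=\int f_2(\mu;\cdot)\,dQ$.

**Theorem 3.1** 1. *Assume (2). The expansion (3) holds for every $F\in\mathbf C^3(E)$ if and only if the fourth-moment condition (5) holds.*

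2. *Assume (4). Then $m_0(F)=o(1/n)$ for every $F\in\mathbf C^2(E)$, and in particular for every $F\in\mathbf C^5(E)$.*

**Proof.** Lemma 2.1 gives $\mathbf E\,\partial^1F(\mu;\Delta_n)=0$. Also, for $g\in\mathbf C(D)$,

$$\mathbf E\langle g,\Delta_n\rangle^2=\frac1n\int g(u)g(v)\,Q_n(du\,dv).$$

By (7), this is $O(1/n)$ under (2) and $o(1/n)$ under (4).

1. Suppose that (5) holds. We have

$$m_0(F)=\frac1{2n}\int f_2(\mu;\cdot)\,dQ_n+\mathbf ER_3(\Delta_n),$$

and the integral tends to $A(F)$ by (7). The last term is $o(1/n)$ by Lemma 3.1, because

$$\mathbf E|\langle g,\Delta_n\rangle|^3\le\big(\mathbf E\langle g,\Delta_n\rangle^2\;\mathbf E\langle g,\Delta_n\rangle^4\big)^{1/2}=o(1/n).$$

Conversely, $F(\nu)=\langle g,\nu-\mu\rangle^4$ belongs to $\mathbf C^3(E)$ and has $A(F)=0$. For this functional, (3) is exactly (5).

2. By Lemma 3.1,

$$|m_0(F)|=|\mathbf ER_2(\Delta_n)|\le C\sum_{l=1}^d\mathbf E\langle g_l,\Delta_n\rangle^2=o(1/n).\qquad∎$$

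**Remark 3.1** Under (2) alone, the last display still gives $m_0(F)=O(1/n)$ for $F\in\mathbf C^2(E)$.

**Remark 3.2** The first assertion of GN becomes true if pairs are replaced by quadruples in its hypothesis. Indeed, suppose that $\|\mathcal P_4^{(n)}-\mu^{\otimes4}\|=o(1/n)$. Then (2) holds. Moreover, $\mathbf E\langle g,\Delta_n\rangle^4$ differs by $o(1/n)$ from its value for independent points, which is $O(n^{-2})$, so (5) holds too.

The mean square error $s_0^2(F)=\mathbf E(F(\xi_n)-F(\mu))^2$ needs no separate estimate.

**Corollary 3.1** 1. *Under (2) and (5), for $F\in\mathbf C^3(E)$,*

$$s_0^2(F)=\frac1n\,\mathrm{Var}\,f_1(\mu;\zeta)+o(1/n).$$

2. *Under (4), $s_0^2(F)=o(1/n)$ for $F\in\mathbf C^2(E)$.*

**Proof.** Apply the theorem to $G=(F-F(\mu))^2$, which is as smooth as $F$. Here $m_0(G)=s_0^2(F)$ and $\partial^2G(\mu;\delta_u,\delta_v)=2f_1(\mu;u)f_1(\mu;v)$. Hence $A(G)=2\,\mathrm{Var}\,f_1(\mu;\zeta)$. ∎

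---

## 4 Stratification

### 4.1 A martingale scheme

We turn to the wider class $\mathbf C_s^2(E)$. Example 2 below shows that conditions on pairs cannot suffice here, so we assume something about how the sample is built.

**Condition (M).** There is a constant $c$ such that, for each $n$, there are random probability measures $\mu=M_0,M_1,\dots,M_n=\xi_n$ with $\|M_i-M_{i-1}\|\le c/n$ and

$$\mathbf E\big(\langle g,M_i-M_{i-1}\rangle\mid M_0,\dots,M_{i-1}\big)=0,\qquad g\in\mathbf C(D).$$

**Theorem 4.1** *If (M) holds and $F\in\mathbf C_s^2(E)$, then*

$$m_0(F)=\frac1{2n}\int f_2(\mu;\cdot)\,dQ_n+o(1/n). \tag{8}$$

*In particular, for such samples and functionals, (2) implies (3), and (4) implies $m_0(F)=o(1/n)$.*

**Proof.** The functional $\nu\mapsto\frac12\partial^2F(\mu;\nu-\mu,\nu-\mu)$ lies in $\mathbf C_s^2(E)$ and satisfies (8) with no error. After subtracting it from $F$, we may assume that $f_2(\mu;\cdot)=0$. Then $\omega(\alpha)=\max_{D^2}|f_2(\alpha;\cdot)|$ is continuous on $H$, and $\omega(\mu)=0$.

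Put $X_i=M_i-M_{i-1}$ and extend $M_t\in H$ linearly between integer times. Taylor's formula gives

$$F(M_i)-F(M_{i-1})=\langle f_1(M_{i-1};\cdot),X_i\rangle+\int_{i-1}^i(i-t)\,\partial^2F(M_t;X_i,X_i)\,dt.$$

The first term has mean zero by (M), since $f_1(\alpha;v)$ is a uniform limit of finite sums of products $a(\alpha)g(v)$ with continuous factors. Summing over $i$, we obtain

$$|m_0(F)|\le\frac{c^2}{2n}\,\sup_{0\le t\le n}\mathbf E\,\omega(M_t).$$

Given $\varepsilon>0$, choose $p$ of the form (6) such that $\omega(\alpha)\le\varepsilon$ when $p(\alpha-\mu)\le1$. Martingale increments are orthogonal, so

$$\mathbf E\langle g,M_t-\mu\rangle^2\le c^2\max|g|^2/n.$$

Chebyshev's inequality now gives $\sup_t\mathbf E\,\omega(M_t)\le\varepsilon+O(1/n)$, which proves (8). The last statement follows from (7). ∎

The second part of the next result is Corollary 4.1 of GN, with $\mathbf C_s^2(E)$ in place of $\mathbf C^5(E)$. The computation of the pair law is theirs.

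**Corollary 4.1** *For each $n$, let $\xi_n$ be the empirical measure of independent points $\widehat\zeta_1,\dots,\widehat\zeta_n$ whose laws $\mu_i=\mu_i^{(n)}$ satisfy $\sum_i\mu_i=n\mu$. Let $F\in\mathbf C_s^2(E)$.*

1. *If all $\mu_i$ equal $\mu$, then (3) holds.*
2. *If all but $o(n)$ of the $\mu_i$ have supports of diameter at most $\varepsilon_n$, where $\varepsilon_n\to0$, then $m_0(F)=o(1/n)$.*

**Proof.** Condition (M) holds with $c=2$ and

$$M_i=\frac1n\Big(\sum_{j\le i}\delta_{\widehat\zeta_j}+\sum_{j>i}\mu_j\Big).$$

In the first case (2) is trivial. In the second, list the points in uniformly random order, which leaves $\xi_n$ unchanged. Then

$$\mathcal P_2^{(n)}=\frac{n\mu^{\otimes2}-\nu_n}{n-1},\qquad \nu_n=\frac1n\sum_i\mu_i^{\otimes2}.$$

The measure $\nu_n$ has marginals $\mu$ and gives mass $1-o(1)$ to $\{\rho\le\varepsilon_n\}$. It therefore converges weakly to $\mathcal L(\zeta,\zeta)$. Thus (4) holds, with $r_n=(\mu^{\otimes2}-\nu_n)/(n(n-1))$. ∎

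### 4.2 Examples

**Example 1. The faulty step.** For the signs of Section 1 we have $E=\mathbb R^2$, so that counterexample does not depend on how weak continuity is interpreted. The law of the signs is invariant under a global change of sign, so any three of them are independent. Triples would therefore not suffice in Remark 3.2.

The error in GN lies in the proof of their Lemma 3.1. That proof exchanges $\zeta_i$ with the $i$th point of an independent copy of the sample and treats the joint law as unchanged. After the exchange, the $i$th point is independent of the other points. So the step is valid for every $i$ only when the points are mutually independent. The lemma itself fails for these signs and $F(\nu)=\big(\int v\,\nu(dv)\big)^4$. For even $n$, the left side of formula (7) in GN is $1/n$, while its right side is $n^{-2}+o(1/n)$.

**Example 2. Failure for sequentially continuous derivatives.** Let $\mu$ be Lebesgue measure on $D=[0,1]$. Let $U_0,\dots,U_3$ be independent with law $\mu$, and put

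$$V_i=U_0+iU_1+i^2U_2+i^3U_3\pmod 1.$$

Any four of the $V_i$ are independent and uniform, because a nonsingular integer matrix (here a Vandermonde matrix) preserves Haar measure on the torus. Consider two samples, each listed in uniformly random order.

- The points $V_1,\dots,V_n$ satisfy (2) and (5), by Remark 3.2.
- The points $(i-1+V_i)/n$, $1\le i\le n$, have the same pair laws as an independent stratified sample. They satisfy (4), by the proof of Corollary 4.1.

In either sample, any five points form a piecewise affine function of four real parameters, so they lie in a fixed Lebesgue null subset of $D^5$. Hence

$$\|\mathbf E\,\xi_n^{\otimes5}-\mu^{\otimes5}\|=2.$$

For $h\in\mathbf C(D^5)$ put $F_h(\nu)=\int h\,d\nu^{\otimes5}$. The derivatives of this polynomial are sums of integrals of $h$ against products of five measures. Such integrals are sequentially continuous, since weakly convergent sequences are bounded in norm and $h$ is a uniform limit of sums of products of continuous functions of one variable. Thus $F_h\in\mathbf C_s^k(E)$ for every $k$.

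The linear functional $h\mapsto n\,m_0(F_h)$ on $\mathbf C(D^5)$ has norm $2n$. By the uniform boundedness principle, for each of the two samples there is an $h$ with

$$\sup_n n|m_0(F_h)|=\infty.$$

Both assertions of GN therefore fail for the classes $\mathbf C_s^k(E)$, however large $k$ is, and (M) cannot be dropped from Theorem 4.1.
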